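# Jaccard Stays Exponential Without Convexity: Outputs, Annotations, and Local Minima of Tame Nondegenerate Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate calibrated for Jaccard loss on $s$ labels needs at least $2^{s-1}$ outputs. Practical nonconvex losses use $s$. We determine what this saving costs in local minima. Our surrogates have $d$ outputs and see $m$ independent annotations of each example. Loss and link are definable in an o-minimal structure, and the loss is $C^2$ apart from a fixed polyhedral convex term. We require only that, for a dense set of outcome laws, some nondegenerate local minimum of the risk decode to a Bayes report. Count the reports decoded from nondegenerate local minima on the worst open set of laws. The least possible count $M^*$ satisfies

$$\left\lceil\frac{2^{s-1}+1}{1+d\log_2(4m)}\right\rceil\;\le\;M^*\;\le\;\left\lceil\frac{2^s}{1+d\lfloor\log_2(2m)\rfloor}\right\rceil .$$

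The two sides agree within a factor of four for all $s,d,m$. In this class, polynomially many outputs therefore force exponentially many wrong local minima unless the number of annotations is doubly exponential. With one annotation and one output per label, the optimal count is $\Theta(s)$ for Dice and $\Theta(2^s/s)$ for Jaccard. The lower bound follows from an inequality valid for every finite loss. Its proof reorders a field of function germs to carry local minima across Bayes boundaries.

## 1 Introduction

The Jaccard score $J(A,B)=|A\cap B|/|A\cup B|$ and the Dice score $F(A,B)=2|A\cap B|/(|A|+|B|)$ compare a predicted set with an outcome. Both are set to one on two empty sets, and

$$J=\frac{F}{2-F}.\tag{1}$$

Despite (1), convex calibration takes $\Theta(s^2)$ outputs for Dice (Zhang et al., 2020; Zhang, 2026a) and $\Theta(2^s)$ for Jaccard (Dewasurendra, 2026; Zhang, 2026b).

The exponential bound leaves two natural escapes. One is to give up convexity, as soft Jaccard does. Dewasurendra (2026) explicitly leaves this case open. The other is to use several annotations of each example, which lowers the output dimension needed for some other statistics (Casalaina-Martin et al., 2017). Without convexity, dimension is only part of the cost. One also wants to know how many wrong predictions are stable under local optimization.

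We show that, for tame smooth losses, the exponential cost survives both escapes. Call a report *trapped* if it is decoded from a nondegenerate local minimum of the conditional risk. Suppose a Bayes report is trapped for a dense set of laws. Then some open set of laws traps $M$ reports simultaneously, where

$$M\,\bigl(1+d\log_2(4m)\bigr)\;\ge\;r(L)+1.\tag{2}$$

Here $L$ is any finite target loss and $r(L)$ is the feasible-subspace bound of Ramaswamy and Agarwal (2016). Every dimension bound proved by their method thus becomes a bound on local minima. For Jaccard, $r(L)\ge 2^{s-1}$, and (2) is optimal within a factor of four in all three parameters. In particular, the logarithm of $m$ cannot be removed under these hypotheses.

The proof perturbs a law with many Bayes ties in independent directions, using widely separated step sizes. The signs of the steps determine the Bayes report. The main lemma says that a trapped report stays trapped under a whole subgroup of sign changes, of index at most $(4m)^d$. Gaussian elimination over $\mathbb F_2$ then finds one sign pattern that traps many reports.

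The result also separates Dice from Jaccard at the dimension used in practice. Soft Dice with a penalty on noninteger volume is calibrated and generically traps at most $s+1$ reports. Every Jaccard surrogate satisfying our hypotheses with $s$ outputs and one annotation traps more than $2^{s-1}/(2s+1)$ on some open set of laws.

## 2 Setting and Trap Number

A target loss $L$ has $N$ outcomes, $Q$ reports, and pairwise distinct columns $\ell_b\in\mathbb R^N$. For $p\in\Delta_N$, let $\operatorname{opt}(p)=\arg\min_b\langle p,\ell_b\rangle$. Define the *tie rank*

$$r(p)=\operatorname{affdim}\{\ell_b|_{\operatorname{supp}p}:b\in\operatorname{opt}(p)\},\qquad r(L)=\max_p r(p).\tag{3}$$

In this notation, the feasible-subspace theorem reads $\operatorname{CCdim}(L)\ge r(L)$. We use two known witnesses.

- **Jaccard.** Let $\mathcal A$ consist of the sets containing label 1, and let $p^0(A)\propto1/(|A|-1)!$ on $\mathcal A$. Its Bayes family is $\mathcal A$, and $J$ is strictly positive definite, so $r(p^0)=2^{s-1}-1$. A suitable atom at $\varnothing$ raises the tie rank to $2^{s-1}$ (Dewasurendra, 2026, Lemma 1 and Section 4).
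- **Dice.** For $s\ge12$, some law has tie rank at least $2s^2/9$ (Zhang, 2026a).

Fix an o-minimal expansion of the real field. The word *definable* refers to it. One such structure contains all formulas built from arithmetic, roots, exponentials, logarithms, and comparisons (Wilkie, 1996). We use cell decomposition, definable choice, generic differentiability, and the fact that definable maps do not increase dimension (van den Dries, 1998).

A *tame surrogate* with $d\ge1$ outputs and $m\ge1$ annotations consists of

- a definable open set $U\subseteq\mathbb R^d$ and definable $C^2$ losses $\psi_{y_1,\dots,y_m}:U\to\mathbb R$;
- a polyhedral convex function $c:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, which may encode constraints or be zero;
- a definable link $\operatorname{pred}$ from $U$ to reports.

Its conditional risk is

$$R(u,p)=h(u,p)+c(u),\qquad h(u,p)=\sum_{y_1,\dots,y_m}p_{y_1}\cdots p_{y_m}\,\psi_{y_1,\dots,y_m}(u).\tag{4}$$

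Gradients and Hessians are taken in $u$. The subdifferential $\partial c$ has finitely many nonempty values $D$. Each is taken on a relatively open polyhedron $Z$ parallel to $T=(D-D)^\perp$. A point $u\in U\cap Z$ is a *nondegenerate local minimum* if

$$-\nabla h(u,p)\in\operatorname{ri}D\qquad\text{and}\qquad\nabla^2h(u,p)\succ0\text{ on }T.\tag{5}$$

For $c=0$, this means zero gradient and positive definite Hessian. For $T=\{0\}$, it means that the derivative of $R$ in every nonzero feasible direction is positive. Such a point is a strict local minimum.

Let $\mathcal T(p)$ be the set of reports linked from points satisfying (5). The *trap number* $M$ is the largest $k$ such that $|\mathcal T(p)|\ge k$ on a nonempty relatively open subset of $\Delta_N$. Generic laws have a unique Bayes report, so at least $M-1$ of these reports are wrong on a smaller open set.

A surrogate is *calibrated* if, for every $p$,

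$$\inf_{u:\operatorname{pred}(u)\notin\operatorname{opt}(p)}R(u,p)>\inf_uR(u,p).\tag{6}$$

It is *locally calibrated* if $\mathcal T(p)\cap\operatorname{opt}(p)\ne\varnothing$ for a dense set of $p$. Our lower bounds assume only the second property, which does not require the correct minimum to be global.

Soft Jaccard is an example. On $[0,1]^s$, take

$$\psi_A(u)=1-\frac{\sum_{i\in A}u_i}{|A|+\sum_{i\notin A}u_i}\quad(A\neq\varnothing),\qquad\psi_\varnothing(u)=1-\prod_i(1-u_i),$$

with the rounding link. This loss equals Jaccard loss at vertices and is concave in each coordinate. Every edge leaving a unique Bayes vertex therefore has positive slope, which gives (5). More generally, calibration implies local calibration when minima exist and no output is redundant.

**Lemma 1 (Generic nondegeneracy).** *Suppose a tame surrogate is calibrated and attains its minimum at every full-support law. Suppose also that $p\mapsto\nabla h(u,p)$ is a submersion on $\operatorname{ri}\Delta_N$ for every $u$. Then it is locally calibrated. For $m=1$, the last condition says that the vectors $\nabla\psi_y(u)-\nabla\psi_{y'}(u)$ span $\mathbb R^d$.*

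*Proof.* Fix $Z,D$ and a relatively open face $D'$ of $D$. The solutions of $\nabla h(u,p)+g=0$ in $(U\cap Z)\times D'\times\operatorname{ri}\Delta_N$ form a $C^1$ manifold. Its dimension is $N-1$ if $D'=\operatorname{ri}D$ and is smaller otherwise. By Sard's theorem, almost every $p$ is a regular value of all the projections from these manifolds. At such a law, every stationary point has $g\in\operatorname{ri}D$ and a Hessian that is nonsingular on $T$. Hence a global minimizer satisfies (5). By (6), it links to a Bayes report. □

## 3 Cusps and Sign Flips

We first make precise the idea of widely separated step sizes. The only *cusp* in $\mathbb R^0$ is the point. A cusp in $\mathbb R^j$ is a set

$$\{(x,t):x\in\Omega,\ 0<t<f(x)\},$$

where $\Omega$ is a cusp in $\mathbb R^{j-1}$ and $f$ is positive, continuous, and definable on $\Omega$. Cusps are nonempty and open. Write $\circ$ for the coordinatewise product.

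**Lemma 2 (Cusps).**

*(a) Two cusps intersect in a cusp. Every definable subset of $\mathbb R^n$ either contains a cusp or is disjoint from one.*

*(b) For every cusp $\Omega$ and $C\ge1$, there is a cusp $\Omega'$ with $\Omega'\circ[1/C,C]^n\subseteq\Omega$.*

*Proof.* Use induction on $n$. For intersections, take the minimum of the two bounding functions. Next, take a cell decomposition compatible with the given set and with $\{x_n=0\}$. One of its finitely many base cells contains a cusp. Over that cusp, the band immediately above $x_n=0$ lies inside or outside the set. Truncating the band at height one proves (a).

For (b), shrink the base by induction and replace $f(x)$ by $C^{-1}\min\{f(x\circ y):y\in[1/C,C]^{n-1}\}$. □

Let $\mathbb G$ consist of the definable real functions on cusps, with two functions identified when they agree on a cusp. By Lemma 2(a), each has constant sign on some cusp, so $\mathbb G$ is an ordered field. It is real closed, since square roots and real roots of odd-degree polynomials can be chosen definably. Let $\nu$ be its natural valuation:

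$$\nu(a)\ge\nu(a')\iff |a|\le C|a'|\text{ for some real }C.$$

We need three standard facts (Bochnak et al., 1998; Engler and Prestel, 2005).

1. A system of $\rho$ polynomials of degree at most $m$ in $\rho$ variables has at most $m^\rho$ simple zeros.
2. In a finite extension of valued fields, the index of the value groups is at most the degree.
3. An order embedding of an ordered field into a real closed field extends to every ordered algebraic extension.

Fix a full-support law $p^*$, put $n=N-1$, and choose a basis $\xi_1,\dots,\xi_n$ of the zero-sum vectors. Set

$$p(x)=p^*+\sum_jx_j\xi_j.\tag{7}$$

For each $\sigma\in\{\pm1\}^n$, Lemma 2(a) makes $\mathcal T(p(\sigma\circ x))$ constant on some cusp. Denote this constant value by $\mathcal T_\sigma$.

**Lemma 3 (Sign flips).** *For any tame surrogate and any $b\in\mathcal T_\sigma$, there is a subgroup $H\le\{\pm1\}^n$ of index at most $(4m)^d$ such that $b\in\mathcal T_{\sigma\circ\tau}$ for every $\tau\in H$.*

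*Proof.* After changing the signs of the $\xi_j$, we may take $\sigma=\mathbf1$.

*Step 1: the stationarity equations.* On a cusp $\Omega$, choose definably a nondegenerate local minimum $u(x)$ for $p(x)$ that links to $b$. Put $g(x)=-\nabla h(u(x),p(x))$. Shrink $\Omega$ so that $w=(u,g)$ is a $C^1$ map of constant rank $\rho$ into a single set $Z\times\operatorname{ri}D$. That set has dimension $d$, so $\rho\le d$. Define

$$G(w,x)=\nabla h(u,p(x))+g.$$

The derivative $\partial_wG$ sends $(\dot u,\dot g)\in T\times T^\perp$ to $\nabla^2h\,\dot u+\dot g$. It is invertible by (5). Differentiating $G(w(x),x)=0$ gives

$$\operatorname{rank}\partial_xG=\rho.\tag{8}$$

Let $\mathbb K\subseteq\mathbb G$ be the field of germs $f(w(x))$ with $f$ definable. Regard the coordinates $x_j$ as germs and put $\mathbb E=\mathbb K(x_1,\dots,x_n)$. The components of $G(w,\cdot)$ are polynomials over $\mathbb K$ of degree at most $m$.

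In a fixed basis of $T$, the Hessian has at most $d$ leading principal minors $\delta_i$. These are also polynomials in $x$ over $\mathbb K$, and they are positive elements of $\mathbb E$.

*Step 2: the minimum records at most $\rho$ scales.* We claim that the lattice

$$\{\alpha\in\mathbb Z^n:\nu(x^\alpha)\in\nu(\mathbb K^\times)\}\tag{9}$$

has rank at most $\rho$. Otherwise there are independent $\alpha^1,\dots,\alpha^{\rho+1}$ and definable $f_i$ such that, on a subcusp of $\Omega$, each $f_i(w(x))$ is positive and continuous and

$$|\log f_i(w(x))-\langle\alpha^i,\log x\rangle|\le C.$$

By Lemma 2(b), this subcusp contains arbitrarily large cubes in the coordinates $\log x$. On these cubes, the map $(\log f_i(w(x)))_i$ is within bounded distance of a linear surjection onto $\mathbb R^{\rho+1}$. Restrict it to a large ball in an affine section of that surjection. Brouwer's theorem shows that its image has interior. But $w(\Omega)$ has dimension $\rho$, so its image under $(f_i)_i$ has empty interior. This proves the claim.

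Choose $S\subseteq[n]$ of size $n-\rho$ such that $\mathbb Z^S$ meets (9) only at zero, and put $\mathbb E_0=\mathbb K(x_S)$. The terms of a polynomial in $x_S$ over $\mathbb K$ have distinct valuations. One term therefore dominates and determines both the valuation and the sign. In particular, $x_S$ is algebraically independent over $\mathbb K$, and

$$\nu(\mathbb E_0^\times)/\nu(\mathbb K^\times)\cong\mathbb Z^S.\tag{10}$$

*Step 3: the remaining coordinates have small degree.* Evaluation on $x$ embeds the space of $\mathbb K$-derivations of $\mathbb E$ into $\ker\partial_xG$. The dimension of the former is the transcendence degree, which is at least $|S|$. By (8), the latter has dimension $|S|$. Thus the embedding is onto and $x_S$ is a transcendence basis.

A derivation vanishing on $x_S$ is zero. Hence the $\rho$ columns of $\partial_xG$ outside $S$ are independent. Select $\rho$ equations with a nonzero minor on those columns. Every conjugate of $x_{[n]\setminus S}$ over $\mathbb E_0$ is a simple zero of this square system. Fact 1 gives

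$$[\mathbb E:\mathbb E_0]\le m^\rho.\tag{11}$$

By Fact 2, the group $\Gamma=\nu(\mathbb E^\times)/\nu(\mathbb K^\times)$ contains $\mathbb Z^S$ with index $e\le m^\rho$.

*Step 4: counting characters.* The group $\Gamma$ is finitely generated of rank $n-\rho$, so it has at least $2^{n-\rho}$ homomorphisms $\chi$ to $\{\pm1\}$. For $a\in\mathbb E^\times$, abbreviate the value of $\chi$ on the class of $\nu(a)$ to $\chi(a)$. Define

$$H=\{(\chi(x_1),\dots,\chi(x_n)):\chi(\delta_i)=1\text{ for all }i\}.$$

The conditions on the minors cost a factor of at most $2^d$. A character that is trivial on every $x_j$ factors through $\Gamma/\mathbb Z^S$, so there are at most $e$ such characters. Therefore

$$|H|\ge2^{n-\rho-d}/e\ge2^n/(4m)^d.$$

*Step 5: realizing a character.* Fix $\tau\in H$ and a corresponding $\chi$. Declare $a\in\mathbb E^\times$ to be $\chi$-positive when $\chi(a)a>0$. This is a field ordering. Closure under products is immediate. If two $\chi$-positive elements have different valuations, their sum inherits the valuation and sign of the dominant one. If they have the same valuation, they also have the same sign, and their sum inherits both.

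Let $\iota:\mathbb E_0\to\mathbb G$ fix $\mathbb K$ and send $x_j$ to $\tau_jx_j$ for $j\in S$. It multiplies the dominant term of a polynomial $a$ by $\chi(a)$. Hence it carries the $\chi$-ordering to the ordering of $\mathbb G$. By Fact 3, it extends to an order embedding of $\mathbb E$ with its $\chi$-ordering. Put $x'=\iota(x)$. Since $\iota$ fixes $\mathbb K$,

$$G(w,x')=0,\qquad\delta_i(w,x')>0,\qquad\operatorname{sign}x'_j=\tau_j.\tag{12}$$

It remains to compare sizes. For each $j$, the element $x_j^e$ has the same valuation as some monomial $a=kx_S^\alpha$ with $k\in\mathbb K^\times$. For large real $C$, both $Ca^2-x_j^{2e}$ and $Cx_j^{2e}-a^2$ are positive with valuation $2\nu(a)$. Both are therefore $\chi$-positive. Applying $\iota$ and using $\iota(a^2)=a^2$ shows that $|x'_j|/x_j$ lies between two positive real constants.

Now read (12) as a statement about functions on a cusp. It says that the unchanged point $u(x)$ satisfies (5) for the law $p(\tau\circ|x'(x)|)$. By Lemma 2(b), $|x'(x)|$ lies in any prescribed cusp once $x$ lies in a small enough one. Thus the definable set $\{z:b\in\mathcal T(p(\tau\circ z))\}$ meets every cusp. By Lemma 2(a), it contains one. □

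## 4 A Flag of Bayes Faces

Lemma 3 needs a full-support base law. The next lemma extends the interiorization step of Dewasurendra (2026) from Jaccard to every finite loss.

**Lemma 4 (Interior witnesses).** *Every law $p$ is a limit of full-support laws of tie rank at least $r(p)$.*

*Proof.* Put $r=r(p)$. Differences of Bayes columns are orthogonal to $p$, so they still have rank $r$ as functionals on the zero-sum vectors supported on $\operatorname{supp}p$. Choose an $r$-dimensional space $V$ of such vectors on which they have no common nonzero null vector. Let $q$ be uniform. The polyhedron

$$\{(\xi,t)\in V\times\mathbb R:\langle q+\xi,\ell_b\rangle\ge t\text{ for all }b\in\operatorname{opt}(p)\}$$

is nonempty and contains no line. At a vertex $(\xi,t)$, the active constraints include $r+1$ affinely independent columns. For small $\eta>0$, the law $(1-\eta)p+\eta(q+\xi)$ has full support, and all these columns are Bayes optimal. □

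**Lemma 5 (Lexicographic reports).** *Let $p^*$ have full support and tie rank $r$. The basis in (7) can be chosen with the following properties. For every $\sigma$, one report $b(\sigma)$ is uniquely Bayes optimal at $p(\sigma\circ x)$ throughout a cusp. Let $j(\sigma)$ be the first $j\le r$ with $\sigma_j=-1$, or $r+1$ if there is none. Then $j(\sigma)\ne j(\sigma')$ implies $b(\sigma)\ne b(\sigma')$.*

*Proof.* Let $P_0$ be the convex hull of the Bayes columns at $p^*$. Choose faces $P_0\supset P_1\supset\dots\supset P_r$, each a facet of its predecessor. Choose $\xi_j$ so that its minimizers on $P_{j-1}$ form $P_j$. Since $p^*$ is constant on $P_0$, subtracting a multiple of $p^*$ makes $\xi_j$ zero-sum. These vectors are independent because $\xi_1,\dots,\xi_{j-1}$ are constant on $P_{j-1}$ and $\xi_j$ is not. Extend them to a basis of the zero-sum vectors.

On a cusp where $x_1$ and all ratios $x_j/x_{j-1}$ are small enough, Bayes reports minimize

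$$\bigl(\langle p^*,\ell_b\rangle,\ \sigma_1\langle\xi_1,\ell_b\rangle,\ \dots,\ \sigma_n\langle\xi_n,\ell_b\rangle\bigr)$$

lexicographically. This tuple determines $\ell_b$, so the minimizer is unique. Its column lies in $P_{j-1}\setminus P_j$ when $j(\sigma)=j\le r$, and in $P_r$ otherwise. These sets are disjoint. □

## 5 Exponentially Many Traps

**Theorem 6 (Outputs, annotations, and traps).** *For every finite loss $L$, every locally calibrated tame surrogate with $d$ outputs and $m$ annotations satisfies*

$$M\ge\frac{r(L)+1}{1+d\log_2(4m)}.\tag{13}$$

*More precisely, every neighborhood of a law $p$ contains a nonempty open set of laws that all trap the same $k\ge(r(p)+1)/(1+d\log_2(4m))$ reports.*

*Proof.* By Lemma 4, we may replace $p$ by a full-support law $p^*$ of tie rank $r\ge r(p)$. Use the basis from Lemma 5 and put $\kappa=d\log_2(4m)$. Cusps are open, so local calibration gives $b(\sigma)\in\mathcal T_\sigma$ for every $\sigma$.

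View $\{\pm1\}^n$ as a vector space over $\mathbb F_2$. The *leading index* of a nontrivial pattern is the position of its first minus sign. By row reduction, the number of leading indices in a subspace equals its dimension.

Start with $\sigma^1=\mathbf1$ and $j_1=r+1$. Let $H_0$ consist of the patterns with no minus sign after position $r$. At step $t$, let $H_t$ be the intersection of $H_{t-1}$ with the subgroup that Lemma 3 provides for $b(\sigma^t)\in\mathcal T_{\sigma^t}$. Then

$$\dim H_t\ge r-t\kappa.\tag{14}$$

If $H_t$ has a leading index below $j_t$, let $j_{t+1}$ be the largest such index. Choose $\tau\in H_t$ with that leading index and set $\sigma^{t+1}=\sigma^t\circ\tau$. Otherwise stop and put $k=t$.

By construction, $j(\sigma^t)=j_t$, so the reports $b(\sigma^1),\dots,b(\sigma^k)$ are distinct. The subspaces decrease, so $\sigma^k\in\sigma^t\circ H_t$ for every $t\le k$. Hence all $k$ reports belong to $\mathcal T_{\sigma^k}$. They are trapped on an open set of laws arbitrarily close to $p^*$.

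No leading index of $H_k$ lies below $j_k$, by the stopping rule. None lies strictly between $j_{t+1}$ and $j_t$, by maximality and the inclusion $H_k\subseteq H_t$. All of them therefore belong to $\{j_2,\dots,j_k\}$. With (14), this gives $r-k\kappa\le k-1$, as required. □

Let $M^*(d,m)$ be the least trap number among locally calibrated tame surrogates for a given loss. Combining Theorem 6 with the witnesses in Section 2 and the constructions in Section 6 gives the following bounds.

**Corollary 7 (Jaccard trade-off).** *For Jaccard loss and all $s,d,m\ge1$,*

$$\left\lceil\frac{2^{s-1}+1}{1+d\log_2(4m)}\right\rceil\le M^*(d,m)\le\left\lceil\frac{2^s}{1+d\lfloor\log_2(2m)\rfloor}\right\rceil.\tag{15}$$

Since $\log_2(4m)\le2\lfloor\log_2(2m)\rfloor$, the endpoints differ by a factor of at most four. For $Q$-class zero-one loss, the uniform law has tie rank $Q-1$. Both numerators then become $Q$, and the factor improves to two.

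**Corollary 8 (Dice–Jaccard separation).** *For $s\ge12$,*

$$\frac{s}{10}\le M^*_{\rm Dice}(s,1)\le s+1,\qquad\frac{2^{s-1}+1}{2s+1}\le M^*_{\rm Jac}(s,1)\le\left\lceil\frac{2^s}{s}\right\rceil.$$

*The same bounds hold if the surrogates must also satisfy (6).*

## 6 Explicit Upper Surrogates

The first construction shows that each doubling of the annotations lets every output check one more inequality.

**Proposition 9 (Many annotations).** *Every loss with $Q$ reports has a semialgebraic, locally calibrated surrogate with $d$ outputs, $m$ annotations, $c=0$, and*

$$M\le\left\lceil\frac{Q}{1+d\lfloor\log_2(2m)\rfloor}\right\rceil.$$

*Proof.* Put $k=\lfloor\log_2(2m)\rfloor$. For $a\in[-1,1]^k$, define

$$\Pi(z,a)=\prod_{\tau\in\{\pm1\}^k}\Bigl(z-\sum_j\tau_j\sqrt{a_j}\Bigr),\qquad f(z,a)=\int_0^z\Pi(t,a)\,dt.\tag{16}$$

The product is even in each square root. It is therefore a real polynomial in $(z,a)$, of degree $2^{k-1}\le m$ in $a$. It is positive for $|z|>k$.

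If every $a_j$ is positive, the largest root is simple and is a nondegenerate minimum of $f$. Suppose instead that some $a_j\le0$. At a real root, the terms with $a_j\le0$ sum to zero, and reversing their signs gives the same root again. Thus no real root is simple. Consequently, $f(\cdot,a)$ has a nondegenerate minimum exactly when all $a_j>0$.

Scale the loss so that its entries differ by at most one. Number the reports $1,\dots,Q$ and divide them into $\lceil Q/(dk+1)\rceil$ groups of size at most $dk+1$. For each $b$, list the margins $\langle p,\ell_{b'}-\ell_b\rangle$ to the other reports in its group. Pad the list with ones and arrange it into $d$ vectors $a_{b,i}(p)\in[-1,1]^k$. With $\lambda=4(k+1)$, set

$$\Phi_b(u,p)=b\Lambda+f(u_1-b\lambda,a_{b,1}(p))+\sum_{i=2}^df(u_i,a_{b,i}(p)).$$

This function has a nondegenerate minimum exactly when $b$ is the unique best report in its group.

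Take $U=(0,(Q+1)\lambda)\times(-k-1,k+1)^{d-1}$. Choose $\Lambda$ so large that $\Phi_{b+1}>\Phi_b$ on $U$ for all $p$. On the slab $|u_1-b\lambda|\le k+1$, put $h=\Phi_b$ and link to $b$. Between consecutive slabs, put $h=(1-\theta)\Phi_b+\theta\Phi_{b+1}$, where $\theta(u_1)$ is a nondecreasing semialgebraic $C^2$ step from zero to one. Use $\Phi_1$ and $\Phi_Q$ beyond the end slabs, and link every point outside the slabs to report 1.

Outside the slabs, $\partial h/\partial u_1>0$. Hence at most one report per group is trapped, and a unique Bayes report is always trapped. Finally, $h$ has degree at most $m$ in $p$. Homogenizing with $\sum_yp_y=1$ puts it in the form (4). □

The last construction does not place its correct minimum at the global infimum. For one annotation, we can achieve that as well. Define

$$\omega(t)=(t-\lfloor t\rfloor)(\lceil t\rceil-t).$$

On a bounded interval, $\omega(t)+t^2$ is polyhedral and convex, so $\omega$ splits into the two parts allowed in (4).

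**Proposition 10 (One annotation).** *For $d\le Q$, every loss with $Q$ reports has a semialgebraic surrogate with $d$ outputs and one annotation that is calibrated, is locally calibrated, and has $M\le\lceil Q/d\rceil$.*

*Proof.* Cover the reports by $k=\lceil Q/d\rceil$ lists $(b_{t,1},\dots,b_{t,d})$, each without repetitions. Choose polynomials with $P_{y,i}(t)=L(y,b_{t,i})$ for $t=1,\dots,k$. On $[1,k]\times\Delta_d$, which needs $d$ coordinates, use the loss

$$\sum_iz_iP_{y,i}(t)+\Lambda\omega(t).$$

The link rounds $t$ and selects a largest $z_i$. Take $\Lambda$ larger than all $|P'_{y,i}|$ and $|P''_{y,i}|$ on $[1,k]$.

The risk is strictly concave in $t$ between integers. Every local minimum therefore has integer $t$, with $z$ supported on the best reports of that list. A law without ties has exactly one such point per list, and it satisfies (5). At any law, each global minimizer has a neighborhood that links to Bayes reports. Compactness gives (6). □

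For Dice, cardinality provides much larger groups.

**Proposition 11 (Soft Dice with integer volume).** *On $[0,1]^s$, put $t=\sum_iu_i$ and use the losses*

$$1-\frac{2\sum_{i\in A}u_i}{|A|+t}+4\omega(t)\quad(A\ne\varnothing),\qquad1-(1-t)_+^3+4\omega(t)\quad(A=\varnothing).\tag{17}$$

*Link to the $k$ largest coordinates, where $k$ is the integer nearest to $t$. This surrogate is calibrated and locally calibrated for Dice loss, and $M\le s+1$.*

*Proof.* If $t$ is not an integer, some $u_i$ lies in $(0,1)$. Along that coordinate, the unpenalized loss has second derivative at most $4$, while $\omega''=-2$. Thus every local minimum has integer $t$. This remains true with penalty coefficient $3$.

On the slice $t=k$, the risk is affine. The vertices of the slice are the indicators of $k$-sets, and there the risk equals the Dice risk. A local minimum $u$ therefore lies in the optimal face of its slice. Near $u$, the link selects every coordinate where $u_i=1$ and none where $u_i=0$, so it returns a vertex of that face. Compactness gives (6). Without ties, at most one report of each cardinality is trapped.

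Finally, let $B$ be the unique Bayes report. Its indicator also minimizes the risk with coefficient $3$. With coefficient $4$, the derivative in a feasible direction $v$ is therefore at least $|\sum_iv_i|$. If $v\ne0$ and $\sum_iv_i=0$, the derivative is positive by uniqueness on the slice. This proves (5). □

## 7 Traps with Inverse-Polynomial Regret

The laws in Theorem 6 are close to ties, so their wrong reports may be almost optimal. With one annotation, we can move to laws where polynomially many traps all have inverse-polynomial regret.

**Proposition 12 (Regret of traps).** *For every $a>0$, there are $\gamma_a>0$ and $s_a$ with the following property. Let $s\ge s_a$ and $kd^2\le s^a$. Every locally calibrated tame Jaccard surrogate with $d$ outputs and one annotation has a law that traps $k$ distinct reports, each with regret at least $\gamma_a/(kd^2)$.*

*Proof.* Let $\beta$ be the Bayes score of the factorial law $p^0$, and fix $\eta>0$. For large $s$, Theorem 6 gives a law $p$ with $\|p-p^0\|_1\le\eta$ and nondegenerate minima $u_1,\dots,u_k$ linking to distinct reports $B_1,\dots,B_k$.

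Consider the laws that agree with $p$ on the mass of $\mathcal A$, on the score of every $B_i$, and on the gradient and Hessian of $h$ at every $u_i$. Including normalization, these are at most $t=5kd^2$ linear equations. Some law $q$ satisfying them has at most $t$ atoms, and it still traps every $B_i$.

Write $\|\mu\|_J^2=\mu^\top J\mu$. Every $B_i$ scores at most $\beta+\eta$ under $q$. Since $q^\top Jp^0\ge\beta-\eta$ and $\|p^0\|_J^2=\beta$, the Bayes score under $q$ is at least

$$q^\top Jq\ge\beta+\|q-p^0\|_J^2-2\eta.\tag{18}$$

The Dice matrix is positive semidefinite, because $F(A,B)=2|A\cap B|\int_0^1z^{|A|+|B|-1}dz$ on nonempty sets. Its entrywise powers are then positive semidefinite too. By (1), $J=\sum_{j\ge1}(F/2)^j$ entrywise. Keep one term, apply the reverse triangle inequality in its seminorm, and use $\sum_Aq_A^2\ge1/t$. This gives

$$\|q-p^0\|_J\ge2^{-j/2}\Bigl(t^{-1/2}-\bigl(\mathbf E\,F(A,A')^j\bigr)^{1/2}\Bigr),\tag{19}$$

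where $A,A'$ are independent draws from $p^0$.

Put $n_0=s-1$, $X=A\setminus\{1\}$, and $X'=A'\setminus\{1\}$. The probabilities of $|X|=i+1$ and $|X|=i$ have ratio $(n_0-i)/(i+1)^2$. Hence both sizes lie in $[\sqrt{n_0}/4,3\sqrt{n_0}]$ except with probability $2^{-\Omega(\sqrt s)}$. Given such sizes, a union bound gives $\Pr(|X\cap X'|\ge i)\le9^i/i!$, while $F(A,A')\le4(1+|X\cap X'|)/\sqrt{n_0}$. Thus $\mathbf E\,F(A,A')^j=O_j(s^{-j/2})$.

Choose an integer $j>2a$. For large $s$, (19) yields $\|q-p^0\|_J^2\ge2^{-j}/(4t)$. Taking $\eta=2^{-j}/(24t)$ in (18) leaves every $B_i$ with regret at least $2^{-j}/(8t)$. □

## 8 Related Work and Scope

**Calibration dimension.** The tie-rank bound is due to Ramaswamy and Agarwal (2016), and Finocchiaro et al. (2021) place it in a general framework for convex surrogates. Our Jaccard witness and its full-support version come from Dewasurendra (2026). Zhang (2026b) obtains the same convex bounds and also constructs approximately calibrated surrogates of polynomial dimension. Those lower bounds concern convex losses of one outcome. Losses of several independent outcomes were studied by Casalaina-Martin et al. (2017).

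**Nonconvex landscapes.** Auer et al. (1996) exhibit exponentially many local minima for a single neuron with square loss. Levin et al. (2022) characterize when a given smooth parametrization creates spurious minima or stationary points. The closest geometric precedent is Kuiper's bound for tight immersions: a closed $d$-manifold immersed tightly spans at most $d(d+3)/2$ dimensions (Kuiper, 1970). Theorem 6 counts simultaneous minima for all surrogates in a class and has linear dependence on $d$.

**Real algebraic geometry.** Twisting an ordering by a character of its value group is the Baer–Krull construction. The resulting families of orderings, called fans, are the classical tool for bounding from below the number of inequalities needed to describe a semialgebraic set, in work of Bröcker and Scheiderer (see Andradas et al., 1996). Lemma 3 applies that idea over the field generated by a moving local minimum and controls the extension by Bézout's theorem. Proposition 9 uses Motzkin's idea of encoding many inequalities by one equation in an additional variable (Motzkin, 1970).

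**Scope.** The lower bounds need definability, the smoothness specified in Section 2, and a nondegenerate correct minimum on a dense set of laws. They do not cover outcome-dependent kinks, losses whose correct minima are all degenerate, or approximate calibration. They count minima of the conditional risk in output space and do not bound the sizes of their basins. For bounded $m$, (15) is sharp up to constants even when (6) is also imposed. For growing $m$, the matching construction is only locally calibrated, and we do not know whether the logarithmic saving is compatible with (6).
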